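# How Large Must a Polynomial Occupation Kernel Be to Separate Limit Cycles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a polynomial kernel of degree $k$, occupation kernel clustering sees only the moments of order at most $k$ of an invariant measure. We ask whether the degree $n$ of the underlying vector fields determines a sufficient $k$. In the plane it does: a kernel of degree polynomial in $n$ separates the ergodic measures of all fields of degree at most $n$. No hyperbolicity, genericity or bound on the coefficients is needed. Matching the degrees is not enough, since $k>\sqrt2\,n$ is necessary even arbitrarily close to the Van der Pol oscillator. In three dimensions, no polynomial kernel separates the physical measures of fields of degree 11.

## 1 Introduction

Long trajectories can be compared through kernel embeddings of the measures they occupy. The kernels in use are of two kinds. Gaussian and Laplace kernels distinguish all probability measures, using infinitely many features. Polynomial kernels have finitely many features, so they can distinguish measures only within a restricted class.

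Wells, Lahouel, Rielly and Jedynak [1] use both kinds in their clustering method, CLOCK. Their quadratic kernel fails on the cubic Van der Pol oscillator, and they suggest the mismatch of degrees as the likely cause. This raises a question: **does the degree of a system determine a sufficient degree for the kernel?**

Counting parameters does not settle it. Limit cycles can be transcendental, they degenerate as the coefficients vary, and one field can have many of them. For linear equations the analogous statement is false. Legendre polynomials solve equations of fixed order and degree, yet have arbitrarily many vanishing moments [5].

This paper (1) proves that degree polynomial in $n$ suffices in the plane, (2) shows that degree $\sqrt2\,n$ does not, and (3) shows that no degree suffices in three dimensions.

Determination by finitely many moments is known in several other settings. Belkin and Sinha [2] treat families whose moments are polynomial in the parameters. Lasserre and Putinar [3] treat sublevel sets of a polynomial. Batenkov, Golubyatnikov and Yomdin [4] treat planar domains bounded by solutions of nonsingular linear ODEs, and we borrow their slicing along vertical lines. None of these settings covers general limit cycles. Wieck-Sosa and Shalizi [6] identify dynamic models using random features instead of a fixed set of moments.

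The closest work is a recent preprint on the Hilbert–Arnold problem [7]. Its Lemma 3.7 bounds a signed planar measure by moments of bounded order, working with linear projections. Projections and Khovanskii's zero estimates [8] already give some finite degree for our problem, and we claim no novelty for that idea. However, a projection sums over as many as $2n+2$ branches of two cycles, and Khovanskii's estimate is exponential in that number. Our main step reduces the count to boundedly many branches at a time, which gives a polynomial bound.

## 2 Method

### 2.1 Problem setup

Let $K_k(z,z')=(1+z\cdot z')^k$. Its reproducing kernel Hilbert space consists of the polynomials of degree at most $k$. Its maximum mean discrepancy $\mathrm{MMD}_k(\mu,\mu')$ therefore vanishes exactly when $\mu$ and $\mu'$ have the same moments through order $k$.

A *cycle* is a nonconstant periodic orbit $\gamma$. If its period is $T$, its *cycle measure* is $\frac1T\int_0^T\delta_{\gamma(t)}\,dt$.

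Let $\mathcal E_n$ be the set of compactly supported ergodic probability measures of all planar polynomial fields of degree at most $n$. Let $k(n)$ be the least $k$ such that $\mathrm{MMD}_k(\mu,\mu')>0$ for all distinct $\mu,\mu'\in\mathcal E_n$. The two measures may come from the same field or from different fields.

### 2.2 Background

A recurrent point of a planar flow is fixed or periodic. By Poincaré recurrence, $\mathcal E_n$ thus consists of point masses and cycle measures.

We use the Crofton formula in the form given by Edelman and Kostlan [9]. Let $W$ be an analytic map from an open interval $I$ to a Euclidean space. Define its projective speed by
$$\operatorname{sp}(W)=\|W\wedge W'\|/\|W\|^2,$$
with value zero where $W=0$. For a standard Gaussian vector $\xi$,
$$\mathbb E\,\#\{x\in I: W(x)\ne0,\ \langle\xi,W(x)\rangle=0\}=\frac1\pi\int_I\operatorname{sp}(W)\,dx. \tag{1}$$

For $\lambda>0$, the Van der Pol field $(y,\ \lambda(1-x^2)y-x)$ has a unique cycle, which is hyperbolic and attracting. Odani [10] proved that no nonzero polynomial vanishes on it.

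### 2.3 Polynomial degree suffices in the plane

The three theorems of this section are proved in Appendix A.

**Theorem 1.** *For each $s\ge1$ there is a constant $C_s$ with the following property. Let $\mu_1,\dots,\mu_s$ be cycle measures of planar fields of degree at most $n$. If a real linear combination $\nu=\sum_jc_j\mu_j$ is nonzero, then $\int\phi\,d\nu\neq0$ for some polynomial $\phi$ of degree at most $(2n)^{C_s}$. In particular, for an absolute constant $C$,*
$$k(n)\le(2n)^C.$$

**Proof sketch:** We seek a polynomial $b(x,y)$ for which the projection of $b\nu$ to the $x$-axis is nonzero and changes sign few times. We construct polynomial features under which no five branches of one cycle are all close together. Tensor powers make distant groups of branches nearly orthogonal. For a random $b$ in the resulting feature space, formula (1) reduces the expected number of zeros to counts involving at most $8s$ branches.

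### 2.4 Matching the degrees is not enough

**Theorem 2.** *Let $n\ge3$ and $(k+1)(k+2)<2(n+1)(n+2)$. Every neighborhood of a Van der Pol field, in the space of fields of degree at most $n$, contains two fields with hyperbolic attracting cycles whose measures are distinct and have $\mathrm{MMD}_k=0$. Hence $k(n)>\sqrt2\,n$.*

For example, even the quartic kernel confuses some cubic oscillators.

### 2.5 No degree suffices in three dimensions

**Theorem 3.** *For every $k$ there are two fields of degree at most $11$ on $\mathbb R^3$, with respective cycles $\Gamma$ and $\Gamma'$, such that:*

1. *$\Gamma$ and $\Gamma'$ are disjoint;*
2. *each is the $\omega$-limit set of every point in a set of positive volume;*
3. *their cycle measures have $\mathrm{MMD}_k=0$.*

By item 2, both measures describe the time averages of a positive-volume set of trajectories. This is the property of SRB measures on which CLOCK relies.

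## 3 Applications

### 3.1 Clustering

Suppose that each of two planar trajectories converges to an equilibrium or a cycle of a field of degree at most $n$. Their time averages converge to measures $\mu,\mu'\in\mathcal E_n$. Their CLOCK dissimilarity with kernel $K_k$ therefore converges to $\mathrm{MMD}_k(\mu,\mu')^2$. For $k\ge k(n)$, this limit is zero exactly when $\mu=\mu'$.

The separation survives convolving both measures with the same Gaussian noise law, because that convolution acts bijectively on polynomials of degree at most $k$.

### 3.2 Van der Pol and Liénard oscillators

Structured families can need a much smaller degree. Consider $\dot x=y$, $\dot y=-g(x)-f(x)y$, of degree at most $n$. As in occupation kernel system identification [11], we use that time derivatives average to zero on a cycle. For every polynomial $a(x)$ this gives $\int ay\,d\mu=0$, and then
$$\int ag\,d\mu=\int a'y^2\,d\mu,\qquad \int afy^2\,d\mu=\tfrac12\int a'y^3\,d\mu .$$

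Suppose that a second such system $(\tilde f,\tilde g)$ has a cycle with the same moments through order $2n$. Taking $a=g-\tilde g$ in the first identity and $a=f-\tilde f$ in the second gives $g=\tilde g$ and $f=\tilde f$. In particular, $K_6$ separates all Van der Pol oscillators.

### 3.3 Mixtures of limit cycles

Pooling trajectories from several basins produces mixtures. Let $\mathcal M_n$ consist of all finite mixtures of limit cycle measures of a single field, as that field ranges over degree at most $n$. Let $H(n)$ be the supremum of the number of limit cycles of such a field.

**Corollary.** *Some $K_k$ separates $\mathcal M_n$ if and only if $H(n)<\infty$. Any such $k$ satisfies $\binom{k+2}2\ge H(n)$.*

*Proof.* If $H(n)<\infty$, apply Theorem 1 with $s\le2H(n)$. If a field has more than $\binom{k+2}2$ limit cycles, their moment vectors satisfy a nontrivial linear relation. Its coefficients sum to zero. Normalizing its positive and negative parts gives two distinct mixtures with equal moments. ∎

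Finiteness of $H(n)$ is announced in [12]. Lundberg's quartic lower bound for $H(n)$ [13] forces $k\gtrsim n^2$ for mixtures. Theorems 1–3 use neither preprint.

## 4 Discussion

### 4.1 Limitations

The exponent in Theorem 1 is large and has not been optimized. The theorem gives no lower bound on a nonzero MMD, so it does not predict finite-sample performance. Theorem 2 concerns perturbations of the Van der Pol field and does not explain the particular experiment in [1]. The cycles in Theorem 3 are not hyperbolic.

### 4.2 Conclusion

In the plane, the necessary kernel degree lies between a linear and a polynomial function of the degree of the system. In three dimensions, the degree of the system gives no bound.

### 4.3 Future work

We do not know whether $k(n)=O(n)$, or whether Theorem 3 can hold with hyperbolic attracting cycles.

# Supplementary Materials

## A Theoretical results

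A quantity is *polynomially bounded* if it is at most $(2n)^{C_s}$ for a constant depending only on $s$. Constants may change from line to line.

### A.1 Zeros along boundedly many branches

The first lemma is a case of Khovanskii's theorem [8]. We include his argument for completeness.

**Lemma A.1.** *Let $\gamma_1,\dots,\gamma_r$ be cycles of planar fields $f_1,\dots,f_r$ of degree at most $n$, with repetitions allowed. For $D\ge n$, a system of $r$ polynomials of degree at most $D$ has at most $C_rD^{2r}$ nondegenerate zeros on $\gamma_1\times\dots\times\gamma_r$.*

*Proof.* Put $X_j=\gamma_1\times\dots\times\gamma_j\times(\mathbb R^2)^{r-j}$. Let $N_j(D)$ be the supremum of the number of nondegenerate zeros on $X_j$ of a system $g$ of $2r-j$ polynomials of degree at most $D$. Bézout's theorem gives $N_0(D)\le D^{2r}$.

Let $j\geq1$, and mark finitely many such zeros. They persist under small constant perturbations of $g$. By Sard's theorem, we may assume that zero is a regular value of $g$ on both $X_{j-1}$ and $X_j$. Then $\Sigma=\{g=0\}\cap X_{j-1}$ is a curve transverse to $X_j$.

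The fields $f_1,\dots,f_{j-1}$ and the remaining coordinate fields form a polynomial frame on $X_{j-1}$. Cramer's rule gives a polynomial field $v$ of degree at most $C_rD$ that is tangent to $\Sigma$ and nowhere zero on it. Let $v_j$ be its component in the $j$th plane, and put $J=\det(f_j(z_j),v_j)$.

At successive crossings of $X_j$ along $\Sigma$, the point $z_j$ alternately enters and leaves the interior of $\gamma_j$. Hence $J$ alternates in sign. For generic small $\varepsilon$, each arc from one marked zero to the next contains a nondegenerate zero of $(g,J-\varepsilon)$ on $X_{j-1}$. This accounts for all marked zeros except at most one on each noncompact component of $\Sigma$.

Any finitely many noncompact components meet a generic large sphere transversally, so there are at most $N_{j-1}(2D)$ of them. Thus $N_j(D)\le2N_{j-1}(C_rD)$, and the lemma follows. ∎

Now let $\nu$ be as in Theorem 1. Write $\gamma_j$, $T_j$ and $(P_j,Q_j)$ for the cycles, periods and fields. After a generic rotation, $x$ is a Morse function on every $\gamma_j$. Its critical points are the zeros of $P_j$ on $\gamma_j$, so there are $O(n^2)$ of them by Lemma A.1.

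The critical values cut the $x$-axis into polynomially many open intervals. Over each such interval $I$, the cycles consist of analytic graphs $y=y_i(x)$, called *branches*. Each branch keeps the label $j$ of its cycle, even when cycles coincide.

A Jordan curve crosses a transverse line in alternating directions. Therefore
$$P_j(x,\cdot)\text{ has a root strictly between any two branches of }\gamma_j. \tag{2}$$
In particular, there are at most $N:=s(n+1)$ branches over $I$. Changing variables from time to $x$ gives, over $I$,
$$\nu=\sum_iw_i(x)\,\delta_{(x,y_i(x))}\,dx,\qquad w_i(x)=\frac{c_j}{T_j\,|P_j(x,y_i(x))|}. \tag{3}$$

**Lemma A.2.** *Let $G$ be a set of $r$ branches over $I$, and let $b_i$ be polynomials of degree at most $D$. Then*
$$h(x)=\sum_{i\in G}w_i(x)\,b_i(x,y_i(x))$$
*either vanishes identically or has at most $C_r(D+n)^{2r}$ zeros in $I$.*

*Proof.* Suppose $h\not\equiv0$, and take finitely many of its zeros. For generic small $\varepsilon>0$, each has its own nearby simple solution of $h=\varepsilon$ or $h=-\varepsilon$.

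The sign of $P_j$ is constant along a branch, so clearing denominators makes either equation polynomial in the $r$ points $(x_i,y_i)$. Adjoin the equations $x_1=\dots=x_r$. The simple solutions become nondegenerate zeros on a product of $r$ cycles, and Lemma A.1 applies. ∎

### A.2 Separating five branches

For nonzero vectors, put $\sigma(e,e')=|\sin\angle(e,e')|$. This is a metric on lines. Identify $v\in\mathbb R$ with the line through $(1,v)$, and $\infty$ with the vertical line. A rational function on the plane, written in lowest terms, then takes values in this metric space outside a finite set. Set
$$\epsilon=\frac1{15n^2},\qquad \eta=\frac{\epsilon}{100}.$$

**Lemma A.3.** *Let $F(x,y)\neq0$ have degree at most $n$. There is a family $\mathcal R$ of rational functions, polynomially bounded in number and degree, with the following property for all but finitely many $x$. If $y_1<\dots<y_5$ and $F(x,\cdot)$ has a root in each $(y_i,y_{i+1})$, then*
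$$\sigma\big(R(x,y_i),R(x,y_j)\big)\ge\eta\quad\text{for some }R\in\mathcal R\text{ and some }i,j.$$

Step 2 below is an elementary version of monomialization (compare [14]). The sign argument in Step 4 was suggested by four-element fans in real algebraic geometry [15].

*Proof.* Write $F^{(j)}=\partial_y^jF$, and put $u_j=F^{(j-1)}/F^{(j)}$ for $1\le j\le\deg_yF$. We discard the finitely many $x$ with $F(x,\cdot)\equiv0$. We also discard the $x$-coordinates of the indeterminacy points of all rational functions used below.

*Step 1: a local coordinate.* Fix $x$, and let $[y_-,y_+]$ have length $\delta>0$ and contain a root of $F(x,\cdot)$. We claim that for some $j$, the derivative $F^{(j)}$ has no zero on this interval, $u=u_j$ is strictly increasing on it, and
$$u(y_+)-u(y_-)\ge\epsilon\max\big(|u(y_-)|,|u(y_+)|\big). \tag{4}$$

Let $A_j$ be the maximum of $|F^{(j)}|$ on the interval, and choose $j\ge0$ maximizing $j!\,(4\delta)^jA_j$. Since $0<A_0\le\delta A_1$, we have $j\ge1$. Maximality gives
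$$A_{j-1}\le4j\delta A_j,\qquad A_{j+1}\le\frac{A_j}{4(j+1)\delta}.$$
Thus $|F^{(j)}|\ge\big(1-\frac1{4(j+1)}\big)A_j$ throughout the interval. It follows that $|u|\le5n\delta$ and
$$\partial_yu=1-\frac{F^{(j-1)}F^{(j+1)}}{(F^{(j)})^2}\ge1-\frac j{j+1}\cdot\frac{2j+2}{2j+1}\ge\frac1{3n}.$$
This proves the claim.

*Step 2: the size of $u_j$ at a root.* Let $F_j$ be the product of the distinct irreducible factors of $F$ that do not divide $F^{(j)}$. Put
$$\Theta(x,\zeta)=\prod_j\operatorname{Res}_y\big(F_j,\ \zeta F^{(j)}-F^{(j-1)}\big)=\sum_ig_i(x)\zeta^i,$$
omitting indices for which $F_j$ is constant. The two arguments of each resultant are coprime. Hence $\Theta\ne0$, and its degree is at most $d:=n^3$. If $F(x,z)=0\ne F^{(j)}(x,z)$, then $u_j(x,z)$ is a root of $\Theta(x,\cdot)$.

Let $Z$ consist of $0$ and the real parts of the complex roots of all nonzero $g_i$. Discard $x\in Z$, and let $a\in Z$ be nearest to $x$. Every root $\omega$ of a nonzero $g_i$ satisfies $|x-\omega|\ge|x-a|$. So $|x-\omega|$ is within a factor $2$ of $\max(|x-a|,|a-\omega|)$.

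Consequently, $|g_i(x)|$ is within a factor $2^d$ of $c|x-a|^p$. Here $p$ counts the roots with $|a-\omega|\le|x-a|$, and $c>0$ depends only on $(i,a,p)$.

At a nonzero root $\zeta$ of $\Theta(x,\cdot)$, the two largest terms $|g_i(x)\zeta^i|$ are within a factor $d$ of each other. With $B=d\,4^d$, we obtain
$$B^{-1}\le\frac{|\zeta|}{\tau(x)}\le B,\qquad \tau(x)=\big(c|x-a|^p\big)^{1/q}, \tag{5}$$
for some $c>0$ and integers $|p|\le d$ and $1\le q\le d$. The function $\tau$ belongs to a list $\mathcal T_a$ that depends only on $a$ and has at most $(d+1)^4$ members.

*Step 3: the family.* Put $L=\lceil2d^2\log_2(2B)\rceil$. For $a\in Z$, $\tau,\tilde\tau\in\mathcal T_a$, $u,\tilde u\in\{u_j\}$ and integers $|l|\le L$, include in $\mathcal R$ the functions
$$\text{(i)}\quad \frac{2^lu^q}{c(x-a)^p},\qquad\qquad\text{(ii)}\quad 2^l\Big(\frac u\tau\Big)^\alpha\Big(\frac{\tilde u}{\tilde\tau}\Big)^\beta .$$
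In (ii), $\alpha$ and $\beta$ are coprime integers of modulus at most $d^2$, chosen so that $\alpha p/q+\beta\tilde p/\tilde q=0$. Then $\tau^\alpha\tilde\tau^\beta$ is constant, so (ii) is rational. The number and degrees of these functions are polynomially bounded.

We need the following fact about $v,v'\in\mathbb R\cup\{\infty\}$.

> $(*)$ Suppose that $\sigma(2^lv,2^lv')<\eta$ for all $|l|\le L$, and that the closed interval between $|v|$ and $|v'|$ meets $[2^{-L},2^L]$. Then $v$ and $v'$ are finite, nonzero and of the same sign, and $|\log(v/v')|<\epsilon/10$.

To see this, choose $l$ that scales a point of the intersection into $[1,2]$. The angles $\arctan(2^l|v|)$ and $\arctan(2^l|v'|)$ differ by less than $\epsilon/50$, so both lie in $[0.78,1.11]$. Opposite signs would give $\sigma>1/2$. Finally, the derivative of $\log\tan$ is less than $3$ on this range.

*Step 4: five points cannot all be close.* Suppose that the conclusion of the lemma fails at $y_1,\dots,y_5$. Call a set of at least three consecutive points a *run*. For a run with endpoints $y_-<y_+$, take $u$ from Step 1. We claim that
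$$u(y_-)<0<u(y_+),\qquad \frac1{2B}\le\frac{|u(y_i)|}{\tau(x)}\le2B\quad(1\le i\le5), \tag{6}$$
for some $\tau\in\mathcal T_a$.

Since $u$ increases on the run, two consecutive points $y,y'$ of the run have values that are both nonnegative or both nonpositive. Let $\zeta$ be the value of $u$ at a root of $F$ between them. Then $\zeta\neq0$, and $|\zeta|$ lies between $|u(y)|$ and $|u(y')|$. Choose $\tau$ by (5).

Apply $(*)$ to the functions (i) at $y$ and $y'$. It shows that $|u(y)|$ is within a factor $e^{\epsilon/10}$ of $|\zeta|$. Apply it again at $y$ and each $y_i$. It shows that all five numbers $|u(y_i)|$ are within a factor $e^{\epsilon/10}$ of $|u(y)|$. This gives the second part of (6). It also makes (4) impossible unless $u(y_-)<0<u(y_+)$, which gives the first part.

Apply (6) to the run of all five points, obtaining $u$ and $\tau$. The sign of $u$ splits the points into two nonempty consecutive groups, one of which is a run. Apply (6) to that run, obtaining $\tilde u$ and $\tilde\tau$. The pair $(\operatorname{sgn}u,\operatorname{sgn}\tilde u)$ then takes at least three values on the five points.

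The exponents $\alpha,\beta$ in (ii) are not both even. So each sign of $u^\alpha\tilde u^\beta$ arises from only two of the four possible sign pairs. Hence (ii) with $l=0$ takes both signs on the five points. By (6), its moduli there lie in $[2^{-L},2^L]$. This contradicts $(*)$. ∎

### A.3 Separated groups are nearly orthogonal

The next estimate allows vectors within a group to be arbitrarily close and their contributions to nearly cancel. Its interpolation step is in the style of Turán's power sum method [16].

**Lemma A.4.** *Let $G,\tilde G$ be sets of at most $m$ unit vectors in a Euclidean space. Suppose that $\sigma(e,\tilde e)\ge\kappa$ for all $e\in G$ and $\tilde e\in\tilde G$, where $0<\kappa<1$. Let $M\ge m^2$, and let*
$$A=\sum_{e\in G}\alpha_e\,e^{\otimes2M},\qquad \tilde A=\sum_{e\in\tilde G}\tilde\alpha_e\,e^{\otimes2M}.$$
*Then*
$$|\langle A,\tilde A\rangle|\le m^2(2M+1)^{m^2+m}(1-\kappa^2)^{M-m^2}\,\|A\|\,\|\tilde A\|.$$

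*Proof.* For $0\le t\le M$, define $A_t$ and $\tilde A_t$ by replacing $M$ with $t$. Put $j=M-t$. Let $\xi$ be standard Gaussian in the span of $G$, whose dimension is $m'\le m$, and set
$$S=\mathbb E\,\xi^{\otimes2j}\big/\mathbb E\,\xi_1^{2j}.$$
On this span, $\langle S,z^{\otimes2j}\rangle=|z|^{2j}$. So contracting $A$ with $S$ gives $A_t$. Moreover,
$$\|S\|^2=\frac{\mathbb E|\xi|^{2j}}{\mathbb E\,\xi_1^{2j}}=\prod_{l=0}^{j-1}\frac{m'+2l}{1+2l}\le\prod_{l=0}^{j-1}\Big(\frac{3+2l}{1+2l}\Big)^m\le(2M+1)^m .$$
The same argument applies to $\tilde G$. Hence
$$|\langle A_t,\tilde A_t\rangle|\le(2M+1)^m\|A\|\,\|\tilde A\|. \tag{7}$$

The sequence $\langle A_t,\tilde A_t\rangle$ is a linear combination of at most $m^2$ sequences $\lambda^t$, with nodes $\lambda=\langle e,\tilde e\rangle^2\in[0,1-\kappa^2]$. Let $\sum_{t<m^2}b_t\lambda^t$ be the Newton interpolant of $\lambda^M$ at the distinct nodes.

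Its divided difference of order $j$ is at most $\binom Mj(1-\kappa^2)^{M-j}$. The coefficients of the corresponding Newton product have absolute sum at most $2^j$. Thus
$$\sum_t|b_t|\le m^2(2M)^{m^2}(1-\kappa^2)^{M-m^2}.$$
Since $\langle A,\tilde A\rangle=\sum_tb_t\langle A_t,\tilde A_t\rangle$, the lemma follows from (7). ∎

### A.4 Proof of Theorem 1

*The features.* Let $\mathcal R$ contain the function $y$ and the families given by Lemma A.3 for $P_1,\dots,P_s$. Write each member as $R=p_R/q_R$ in lowest terms, and define
$$U(x,y)=\bigotimes_{R\in\mathcal R}\big(q_R(x,y),\,p_R(x,y)\big).$$
This polynomial map has polynomially bounded degree and only finitely many zeros. Cosines multiply under tensor products, so away from these zeros
$$\sigma(U(z),U(z'))\ge\max_{R\in\mathcal R}\sigma(R(z),R(z')).$$

Put $m=4s$ and $\kappa=\eta/m$. Choose a polynomially bounded $M\ge\max(N,m^2)$ for which the factor in Lemma A.4 is at most $1/(2N)$. Let $V=U^{\otimes2M}$. For a set $G$ of branches over an interval $I$, put
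$$\ell_G(x)=\sum_{i\in G}w_i(x)\,V(x,y_i(x)).$$
Write $\ell$ for the sum over all branches. None of the estimates below depends on the dimension of the space in which $V$ takes values.

*The function $\ell$ is nonzero somewhere.* Since $\nu\ne0$, formula (3) gives an $x$ such that $\sum_iw_i(x)\delta_{y_i(x)}\ne0$ and $U(x,\cdot)$ has no zero. Because of the factor $(1,y)$, distinct values of $y$ give nonproportional vectors $U(x,y)$. At most $N$ such vectors have linearly independent $2M$th tensor powers, since $2M\ge N-1$. Hence $\ell(x)\neq0$.

*Grouping the branches.* We claim that for every $x\in I$, the branches have a partition $\Pi$ into blocks of size at most $m$ such that
$$\|\ell(x)\|^2\ge\tfrac12\sum_{G\in\Pi}\|\ell_G(x)\|^2. \tag{8}$$

First let $x$ avoid the finitely many exceptional values above. Join two branches when their vectors $U$ are at $\sigma$-distance less than $\kappa$. Take the connected components as blocks.

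A component with more than $4s$ elements would contain a connected subset of $4s+1$ elements. That subset has diameter less than $4s\kappa=\eta$, and five of its branches belong to one cycle. This contradicts (2) and Lemma A.3. So the blocks have size at most $m$.

For distinct blocks, Lemma A.4 gives
$$|\langle\ell_G,\ell_{G'}\rangle|\le\frac{\|\ell_G\|\,\|\ell_{G'}\|}{2N}.$$
There are at most $N$ blocks, so (8) follows. It extends to the exceptional $x$ by continuity, because there are finitely many partitions.

*Zeros of $\ell$.* Suppose that $\ell\not\equiv0$ on $I$ and $\ell(x)=0$. By (8), every $\ell_G$ with $G\in\Pi$ vanishes at $x$, and at least one of these functions is not identically zero. There are at most $(N+1)^m$ sets of at most $m$ branches. Applying Lemma A.2 to one nonzero coordinate of each nonzero $\ell_G$ shows that $\ell$ has polynomially many zeros in $I$.

*Projective length of $\ell$.* Fix $x$ with $\ell(x)\neq0$ and a partition satisfying (8). Put $W=\bigoplus_{G\in\Pi}\ell_G$. The linear map that sums the blocks sends $W$ to $\ell$ and has norm at most $\sqrt N$. With (8), this gives
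$$\operatorname{sp}(\ell)(x)\le2N\operatorname{sp}(W)(x).$$
Every $2\times2$ minor of $(W,W')$ involves at most two blocks, and dropping blocks cannot increase $\|W\|$. Consequently, throughout $I$,
$$\operatorname{sp}(\ell)\le2N\sum_{G,G'}\operatorname{sp}(\ell_G\oplus\ell_{G'}). \tag{9}$$
The sum runs over all disjoint pairs of sets of at most $m$ branches, with empty sets allowed. It has at most $(N+1)^{2m}$ terms.

If $\ell_G\oplus\ell_{G'}\not\equiv0$, its inner product with a Gaussian vector is almost surely not identically zero. This inner product has the form in Lemma A.2, with at most $2m=8s$ branches. So it has polynomially many zeros.

By (1), each term of (9) therefore has a polynomially bounded integral. Hence $\int_I\operatorname{sp}(\ell)\,dx$ is polynomially bounded.

*The test polynomial.* Apply (1) to $\ell$ on every interval where $\ell\not\equiv0$, and add the zeros of $\ell$ itself. We obtain one vector $\xi$ for which $\rho=\langle\xi,\ell\rangle$ has polynomially many zeros on those intervals in total. On the remaining intervals $\rho\equiv0$.

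Thus $\rho$ is nonzero on an open set and has polynomially many sign changes. Placing one root at each sign change gives a nonzero polynomial $a(x)$ of polynomially bounded degree with $a\rho\ge0$. By (3),
$$\int a(x)\,\langle\xi,V(x,y)\rangle\,d\nu=\int a\rho\,dx>0 .$$
This proves the first assertion.

Taking $s=2$ separates any two distinct cycle measures. A point mass is separated from every other member of $\mathcal E_n$ by its mean and its zero variance. Hence $k(n)\le(2n)^C$. ∎

### A.5 Proof of Theorem 2

Consider the fields of degree at most $n$ in which the coefficient of $y$ in the first component is $1$. They form an affine space of dimension $(n+1)(n+2)-1$ that contains the Van der Pol field.

In a small neighborhood $\mathcal O$ of that field, the hyperbolic attracting cycle persists. The moments of its measure $\mu_f$ depend continuously on $f$.

By Odani's theorem, the Gram matrix in $L^2(\mu_f)$ of the monomials of degree at most $n$ is positive definite at the Van der Pol field. After shrinking $\mathcal O$, it is positive definite throughout. So no nonzero polynomial of degree at most $n$ vanishes on any of these cycles.

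Suppose that $\mu_f=\mu_g$ with $f,g\in\mathcal O$. The two cycles coincide. Comparing densities with respect to arc length shows that $f=cg$ on the cycle, for a constant $c$. Hence $f=cg$ everywhere, and the normalization gives $c=1$. Thus $f\mapsto\mu_f$ is injective.

The nonconstant moments through order $k$ map $\mathcal O$ continuously into a space of dimension $\binom{k+2}2-1$. This is less than the dimension of $\mathcal O$. By invariance of domain, the map is not injective on any nonempty open subset.

Finally, every $k\le\sqrt2\,n$ satisfies the hypothesis of the theorem. ∎

### A.6 Proof of Theorem 3

*The field.* Fix an integer $q>k$. On $\mathbb R^3$, put
$$w=x_1+ix_2,\qquad \zeta=|w|^2-2+ix_3,\qquad h=1-|\zeta|^2,$$
$$p=|w|^2x_1,\qquad p_1=-\tfrac32qx_1x_3-|w|^2x_2 .$$
For a constant $A\ge2$ chosen below, define
$$g=\zeta\Big(iq+ihx_3+\tfrac12h(Ah-p_1)\Big),$$
$$\dot w=w\big(\tfrac12\operatorname{Re}g+i|w|^2\big),\qquad \dot x_3=|w|^2\operatorname{Im}g .$$
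The degrees of $\operatorname{Re}g$ and $\operatorname{Im}g$ are at most $10$ and $9$. So the field has degree at most $11$.

On the compact solid torus $\{h\ge0\}$ we have $1\le|w|^2\le3$. Let $\varphi=\arg w$ and $\theta=\arg\zeta$. Then $\dot\varphi=|w|^2$ and $\dot\zeta=|w|^2g$. Using $\varphi$ as time, and writing primes for its derivatives, we get
$$h'=h(1-h)(p_1-Ah),\qquad \theta'=q+hx_3,\qquad p'=\tfrac32x_1\operatorname{Re}g-|w|^2x_2 .$$

*Approach to the torus $\{h=0\}$.* For $0<h\le1/A$ we have $p'=p_1+O(h)$, with a constant depending on $q$ but not on $A$. Therefore $v=he^{-p}$ satisfies
$$v'/v=-A(1-h)h+O(h).$$
Fix $A$ so large that the right side lies between $-2Ah$ and $-Ah/4$.

For small $v_0>0$, the open set $\mathcal B=\{0<v<v_0\}$ is then forward invariant. On it, $(1/v)'$ lies between two positive constants. Along every orbit in $\mathcal B$,
$$v\to0,\qquad \int^\infty v\,d\varphi=\infty,\qquad\int^\infty v^2\,d\varphi<\infty. \tag{10}$$

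*Selection of a phase.* Put $\psi=\theta-q\varphi$. Then
$$\psi'=ve^px_3=v\,\beta(\varphi,\psi)+O(v^2),$$
where
$$\beta(\varphi,\psi)=e^{r(\theta)\cos\varphi}\sin\theta,\qquad r(\theta)=(2+\cos\theta)^{3/2},\qquad\theta=q\varphi+\psi .$$

Let $\bar\beta(\psi)$ be the average of $\beta$ over $\varphi\in[0,2\pi]$. It is analytic and periodic, and it has mean zero because $\beta$ is odd in $\theta$. It is not identically zero, since
$$\int_0^{2\pi}\bar\beta(\psi)\sin\psi\,d\psi=\int_0^{2\pi}I_q(r(\theta))\sin^2\theta\,d\theta>0.$$
Here $I_q(r)=\frac1{2\pi}\int_0^{2\pi}e^{r\cos\varphi}\cos q\varphi\,d\varphi$ is the modified Bessel function, which is positive for $r>0$. So $\bar\beta$ has finitely many zeros on the circle, and it has a nonconstant analytic periodic primitive $E$.

We now apply first-order averaging. The function
$$S(\varphi,\psi)=\int_0^\varphi\big(\beta(t,\psi)-\bar\beta(\psi)\big)\,dt$$
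is smooth and periodic in both variables. For $\Psi=\psi-vS(\varphi,\psi)$, the bound $v'=O(v^2)$ gives
$$\Psi'=v\,\bar\beta(\Psi)+O(v^2),\qquad \big(E(\Psi)\big)'=v\,\bar\beta(\Psi)^2+O(v^2).$$

By (10), the bounded function $E(\Psi)$ is the sum of a nondecreasing function and a convergent one, so it converges. The limit set of $\Psi$ on the circle is connected and lies in a level set of $E$, which is finite. Hence $\Psi$, and with it $\psi$, converges to some $\psi_*$. We have $\bar\beta(\psi_*)=0$, because otherwise (10) would make $E(\Psi)$ unbounded.

There are finitely many possible limits, so one value $\psi_*$ occurs for a subset of $\mathcal B$ of positive volume. On the torus $\{h=0\}$ the flow is
$$\dot\varphi=2+\cos\theta,\qquad\dot\theta=q(2+\cos\theta).$$
Thus $\Gamma=\{h=0,\ \psi=\psi_*\}$ is a cycle, and it is the $\omega$-limit set of every point in that subset.

*Equal moments.* Rotation about the $x_3$-axis by $2\pi/q$ preserves $\Gamma$ and the flow on it. It therefore preserves the cycle measure $\mu$. Hence
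$$\int w^a\bar w^bx_3^c\,d\mu=0\quad\text{unless }q\text{ divides }a-b.$$
In degrees at most $k<q$, only monomials with $a=b$ survive. These are invariant under every rotation about the axis, so all rotated copies of $\mu$ have the same moments through order $k$.

Rotate the entire field by $\pi/q$. The new field has the cycle $\Gamma'=\{h=0,\ \psi=\psi_*-\pi\}$, which is disjoint from $\Gamma$ and attracts a set of positive volume. Its measure is a rotated copy of $\mu$, so the two measures have $\mathrm{MMD}_k=0$. ∎
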